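# Data Parallelism on the Linear Bigram Model: Optimal Scaling Laws and Critical Batch Size for Linear Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

How much data parallelism can training absorb when token frequencies follow a power law? For the linear bigram model under squared loss, Bian, Drusvyatskiy and Wang answered this for averaged mini-batch SGD. We answer it for all *linear protocols*, the methods that combine sample gradients with coefficients fixed in advance. These include momentum, step-size schedules, variance reduction, and local SGD with any linear outer optimizer.

Suppose that $M$ workers share $N$ samples, and each reads $H$ samples in each of $T$ communication rounds. We prove that, before the vocabulary is saturated, the optimal risk is governed by the clock
$$\tau=\min\{\varrho N,\;HT^2\log(eM)\},$$
where $\varrho$ is the squared norm of a next-token distribution. Our upper and lower bounds on the clock match up to constants when $T\ge2$, $MH\le N\le MHT$, and $H$ exceeds an explicit threshold. The logarithm is attained by a preconditioner that extrapolates to tokens a worker has not seen. No linear outer optimizer on top of stable constant-step local SGD attains it. For exponents $\alpha\ge1$ and a sufficiently large constant data overhead, the critical batch size in this regime is $\Theta\big(\sqrt{NH\log(eN/H)/\varrho}\,\big)$.

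## 1. Introduction

The critical batch size (CBS) measures how many tokens can be consumed between two synchronizations without wasting data. In language-model pretraining it grows roughly as the square root of the data budget [20]. Local training methods such as DiLoCo [7] try to go further by letting each worker take many steps before it communicates. Zipf's law works against both forms of parallelism. Frequent tokens limit the step size, and a rare token is seen by few workers, so averaging dilutes what they learn.

The linear bigram model of Kunstner and Bach [12] isolates this difficulty. Bian, Drusvyatskiy and Wang [2] observed that its stochastic dynamics close row by row, and computed the risk of averaged mini-batch SGD. Their CBS grows as $\sqrt N$ once every row is active. While rare tokens remain to be learned, however, their tuned CBS is $(\log V)^3$ for exponent $\alpha=1$ and a constant for $\alpha>1$. This leaves open how much of the limit is due to the data and how much to the algorithm.

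Earlier work gives parts of an answer. Specific momentum methods enlarge the CBS in vocabulary and power-law models [8, 17], and [14] proves lower bounds for two such methods. On quadratics, local steps act as a preconditioner [4]. Accelerated local methods have an optimization term of order $1/(HT^2)$ [9, 19], and the number of rounds need not grow with the sample size [5]. The lower bounds of [13, 18] use worst-case objectives, so they do not determine the best learning curve on a given token distribution.

We determine that curve for linear protocols. The row-wise structure found in [2] reduces any such protocol to one function of the positions at which a token occurs, and limited communication restricts the Fourier support of that function. Our lower bound combines this observation with the low-degree likelihood-ratio inequality [11] and potential theory. It belongs to the tradition of polynomial lower bounds for oblivious optimization [1] and for the OR function [15]. Our algorithm combines averaged acceleration [6] with the extrapolation principle of unseen-species estimation [10, 16]. In that literature, a sample of size $n$ permits extrapolation by a factor $\log n$. Here, averaging over $M$ workers permits a factor $\log M$.

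Our contributions are as follows.

1. **Optimal scaling law** (Theorem 4). Before saturation, and for local budgets $H$ above an explicit threshold, the clock of the best linear protocol is $\min\{\varrho N,HT^2\log(eM)\}$ up to constants. This gives the optimal risk for $\alpha\ge1$ and the threshold for reaching small risk for $\alpha<1$. The lower bound allows unlimited local computation and tuning to the exact distribution.

2. **Separation from outer momentum** (Theorem 5 and Proposition 7). We construct an optimal protocol. In the same regime, any linear outer optimizer applied to stable constant-step local SGD is limited to the clock $HT^2$.

3. **Square-root law before saturation** (Proposition 8). For $\alpha\ge1$ and a large constant data overhead, we determine the CBS of the class up to constants when $H$ is above the threshold. Without local steps, we determine it up to a polylogarithmic factor.

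## 2. Model and Training Protocols

The data are $N$ independent pairs $(x_s,y_s)$ of one-hot vectors in $\mathbb R^V$. Write $\pi_i=\mathbb P(x=e_i)$ and $q_i=\mathbb E[y\mid x=e_i]$. For the loss $\frac12\mathbb E\|W^\top x-y\|^2$, the excess risk and the sample gradients are
$$\mathcal E(W)=\tfrac12\sum_i\pi_i\|W_i-q_i\|^2,\qquad g_s(W)=x_s(W^\top x_s-y_s)^\top,$$
where $W_i$ is row $i$ of $W$. We use the data model of [2, 12].

**Assumption 1 (Power laws)** *For some $\alpha>0$ and $V\ge2$, we have $\pi_i=i^{-\alpha}/z$ with $z=\sum_{i\le V}i^{-\alpha}$. The entries of each $q_i$ are a permutation of $(\pi_1,\dots,\pi_V)$.*

Put $\varrho=\|q_i\|^2=2\mathcal E(0)$. Then $\varrho\asymp1$ for $\alpha>1$ and $\varrho\asymp(\log V)^{-2}$ for $\alpha=1$. The relative risk of an output $\widehat W$ is $r=\mathbb E\,\mathcal E(\widehat W)/\mathcal E(0)$. Constants depend only on $\alpha$ unless stated otherwise, and
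$$\ell:=\log(eM).$$

**Definition 2 (Linear protocol)** *In round $t\le T$, worker $m\le M$ is assigned a set $I_{t,m}\subseteq[N]$ of at most $H$ samples. It starts with the zero matrix and all messages from earlier rounds. It may perform any finite number of two operations:*

- *form a linear combination of matrices it holds;*
- *evaluate $g_s$ at a matrix it holds, for some $s\in I_{t,m}$.*

*It then broadcasts any of the results. The output is a linear combination of the messages. The sets, operations and coefficients are fixed before the data are drawn, and may depend on the distribution.*

The sets may overlap. One pass over fresh data has $N=MHT$, fixed shards have $N=MH$, and ordinary mini-batch methods have $H=1$. Our lower bounds extend to randomized protocols by conditioning on the seed. Adam, clipping and line search are outside the class, because their coefficients depend on the data. Let $r^\star$ be the infimum of $r$ over linear protocols with budget $(N,M,H,T)$.

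Call a set $I_{1,m_1}\cup\dots\cup I_{T,m_T}$ a *path*. There are at most $M^T$ paths, each of size at most $HT$.

**Lemma 3 (Row structure)** *For every linear protocol there are functions $w_s:\{0,1\}^N\to\mathbb R$ such that, for every $i$,*
$$\widehat W_i=\sum_sw_s(\xi)\,y_s,\qquad \xi_s=\mathbf 1\{x_s=e_i\}.$$
*Each $w_s$ vanishes when $\xi_s=0$, and is a sum of functions that each depend only on the coordinates in one path. With $\Phi=1-\sum_sw_s$, Assumption 1 gives*
$$\mathbb E\|\widehat W_i-q_i\|^2=\varrho\,\mathbb E\,\Phi(\xi)^2+(1-\varrho)\,\mathbb E\sum_sw_s(\xi)^2.\tag{1}$$

## 3. Main Results

To a clock $\tau$ we associate the rank at which the token frequency equals $1/\tau$:
$$i_*(\tau)=(\tau/z)^{1/\alpha}.$$
For mini-batch SGD with step size $\eta$, the clock $\eta T$ gives the active-vocabulary cutoff of [2]. Our main result identifies the best possible cutoff.

**Theorem 4 (Optimal scaling law)** *There is $c_0>0$ such that the following holds under Assumption 1. Let $T\ge2$, $MH\le N\le MHT$ and $H\ge2z\ell^{1+\alpha}$. Put*
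$$\tau=\min\{\varrho N,\;HT^2\ell\},\qquad i_*=i_*(\tau).$$
*If $1\le i_*\le c_0V$, then*
$$r^\star\asymp i_*^{\,1-\alpha}\quad(\alpha>1),\qquad r^\star=1-\frac{\log i_*+O(1)}{\log V}\quad(\alpha=1),\qquad r^\star\ge c\quad(\alpha<1).$$
*For $\alpha<1$, we also have $r^\star\le C(V/i_*)^\alpha$ for every value of $i_*$. For $\alpha>1$, the result also holds with $T=1$.*

The condition on $H$ asks that a worker see the most frequent token a polylogarithmic number of times per round. For $\alpha<1$, the theorem says that a small fixed relative risk is reached precisely when $i_*$ reaches order $V$.

For $\alpha>1$ the law reads
$$r^\star\asymp N^{-(1-1/\alpha)}+\big(HT^2\log(eM)\big)^{-(1-1/\alpha)}.$$
Thus $T$ rounds support linear speedup up to $M\asymp T\log(eT)$ workers in one pass, and up to $M\asymp T^2\log(eT)$ workers with fixed shards. Further workers help only logarithmically. With a single round, $M$ workers are worth one worker with about $\log M$ times as much data.

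The upper bound holds row by row and needs no power law.

**Theorem 5 (Upper bound)** *Let $MH\le N\le MHT$. Consider any bigram distribution with $\|q_i\|^2\le\varrho\le1$ for all $i$. In each case below, there is a linear protocol such that*
$$\mathbb E\|\widehat W_i-q_i\|^2\le\varrho\min\Big\{1+C\tau\pi_i,\ \frac{C}{\tau\pi_i}\Big\}\qquad\text{for all }i.\tag{2}$$

*(a) $T\ge2$, $H\ge2\ell$, and $\tau=\min\{\varrho N,HT^2\ell\}$.*

*(b) $T=1$, $H\ge2\ell$, and $\tau=\min\{\varrho N,H\ell\}$.*

*(c) $\max_i\pi_i\le1/z$ for some $1\le z\le\varrho N$, and $\tau=\min\{\varrho N,zT^2\}$.*

*The constant $C$ is absolute in (a) and (c). In (b), it depends on a lower bound for $\varrho$.*

The protocol in (a) alternates two stages. First the workers average their local corrections, which shrinks the correction of a rare row in proportion to its frequency. Then they undo much of this shrinkage. Each worker splits fresh data into chunks and records which tokens are absent from its first $j$ chunks, for $j<D$. A signed combination of these records estimates a Chebyshev-type preconditioner without bias. Its variance is exponential in $D$, so averaging over workers permits $D\asymp\log M$. An accelerated outer loop supplies the factor $T^2$.

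**Theorem 6 (Lower bound)** *Under Assumption 1, let $H,T\ge1$ and $N\le MHT$. Put*
$$\tau_+=\min\{\varrho N,\ (H+z\ell^{1+\alpha})T^2\ell\},\qquad i_*=i_*(\tau_+).$$
*If $1\le i_*\le c_0V$, every linear protocol satisfies*
$$r\ge c\,i_*^{\,1-\alpha}\quad(\alpha>1),\qquad r\ge1-\frac{\log i_*+C}{\log V}\quad(\alpha=1),\qquad r\ge c\quad(\alpha<1).\tag{3}$$

The proof studies the mean of $\Phi$ as a function of a complex token frequency. This function equals one at zero. Small risk makes it small near the actual token frequencies, and the path structure limits its growth elsewhere. These constraints prevent it from dropping quickly near zero.

We next compare the optimum with standard local training. An *endpoint protocol* uses fresh samples in each round. All workers start from a common matrix, take $H$ single-sample SGD steps with a constant step size $\gamma\in(0,2]$, and average their final iterates. The starting matrices and the output are arbitrary fixed linear combinations of earlier averages. DiLoCo with inner SGD and outer Nesterov momentum is an example.

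**Proposition 7 (Outer momentum misses the logarithm)** *Under Assumption 1, let $N=MHT$ and $H\ge2z\ell^{1+\alpha}$. Every endpoint protocol satisfies (3) with $i_*=i_*(\min\{\varrho N,HT^2\})$, provided $1\le i_*\le c_0V$.*

Finally, let $r_{\rm seq}(N)$ be the optimal risk of a linear protocol in which one worker holds all $N$ samples. The batch size $b=MH$ is the number of samples read between synchronizations. Fix an overhead factor $\kappa$. Define $b_{\rm crit}(N,H)$ as the largest $b\le N$ for which some linear protocol, using $\lfloor N/b\rfloor$ rounds of fresh data, has risk at most $r_{\rm seq}(\lceil N/\kappa\rceil)$.

**Proposition 8 (Critical batch size)** *Let Assumption 1 hold with $\alpha\ge1$. Let $\kappa$ be a sufficiently large constant, and suppose $\kappa z\le\varrho N\le z(c_0V)^\alpha$. If $2z\log^{1+\alpha}(eN)\le H\le\varrho N/\log(eN)$, then*
$$b_{\rm crit}(N,H)\asymp\sqrt{\frac{NH\log(eN/H)}{\varrho}}.$$
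*Without local steps,*
$$c\sqrt{Nz/\varrho}\ \le\ b_{\rm crit}(N,1)\ \le\ C\sqrt{Nz/\varrho}\,\log^{1+\alpha/2}(eN).$$
*The constants depend on $\alpha$ and $\kappa$.*

For $\alpha>1$, these scalings do not depend on the vocabulary size. Appendix A compares them with those of SGD.

## 4. Conclusion

Before vocabulary saturation, and above the stated threshold on $H$, the clock $HT^2\log(eM)$ describes the limit that rare tokens impose on linear data-parallel training. It yields a square-root law for the CBS in a regime where the CBS of tuned SGD does not grow with the data.

The restriction to linear protocols is essential. A server that may divide each row by a function of its total count attains $r_{\rm seq}(N)$ in one round (Lemma 10). The lower bound therefore measures how much communication row-wise adaptivity can save. Our results concern expected squared loss and independent samples. The constants are not optimized, and we have not tested whether the logarithmic gain is visible at practical worker counts.

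## Appendix A. Scaling Table

| Method | $\alpha=1$ | $\alpha>1$ |
|---|---|---|
| Tuned averaged SGD [2, Table 4] | $(\log V)^3$ | $1$ |
| Best linear protocol with $H=1$, up to a factor $\log^{1+\alpha/2}(eN)$ | $\sqrt N(\log V)^{3/2}$ | $\sqrt N$ |
| Best linear protocol with $H$ as in Proposition 8 | $\sqrt{NH\log(eN/H)}\,\log V$ | $\sqrt{NH\log(eN/H)}$ |

Table 1: CBS before vocabulary saturation. The first row uses the definition of [2], the batch size at which the tuned step size reaches the stability limit. The other rows use the constant-overhead definition of Section 3.

## Appendix B. Proofs for Preliminaries

### B.1. Proof of Lemma 3

**Proof** Row $i$ of $g_s(W)$ is $\xi_s(W_i-y_s)$. A gradient evaluation therefore replaces each weight $w_{s'}$ by $\xi_s(w_{s'}-\mathbf 1\{s'=s\})$. This rule does not depend on $i$, and it preserves the property that $w_{s'}=0$ when $\xi_{s'}=0$.

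By induction, the weights of a matrix held by worker $m$ in round $t$ are sums of functions that each depend only on a set $I_{1,m_1}\cup\dots\cup I_{t-1,m_{t-1}}\cup I_{t,m}$. Every such set lies in a path.

Given the inputs, the labels with $\xi_s=1$ are independent, with mean $q_i$ and total variance $1-\varrho$. This gives (1). ■

### B.2. Local operations and the sequential benchmark

**Lemma 9 (Functions of local counts)** *Let $S$ be a subset of a worker's samples, and let $k_i$ count the occurrences of input $i$ in $S$. For any fixed function $f$, the worker can multiply each row $i$ of a matrix it holds by $f(k_i)$.*

**Proof** The map $U\mapsto\sum_{s\in S}(g_s(U)-g_s(0))$ multiplies row $i$ by $k_i$. On $\{0,\dots,|S|\}$, the function $f$ agrees with a polynomial. ■

**Lemma 10 (Sequential benchmark)** *Under Assumption 1, every linear protocol has*
$$r\ge\sum_i\frac{\pi_i}{1+C\varrho N\pi_i}.$$
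*One worker holding all the data attains (2) with $\tau=\varrho N$.*

**Proof** Suppose token $i$ occurs $k$ times, and put $\varrho'=\varrho/(1-\varrho)$. Conditional on the inputs, (1) is minimized by giving each occurrence the weight $1/(k+1/\varrho')$. The minimum is $\varrho/(1+k\varrho')$. Since $\varrho\le\pi_1\le1/(1+2^{-\alpha})$, we have $\varrho'\le C\varrho$, and Jensen's inequality gives the lower bound.

By Lemma 9, a single worker can use these weights. Its row error is at most $\min\{\varrho,\mathbb E(1+k)^{-1}\}\le\min\{\varrho,1/(N\pi_i)\}$. ■

## Appendix C. Proof of the Upper Bound (Theorem 5)

Fix a row with frequency $p>0$ and conditional distribution $q$. For a random vector, $\operatorname{Var}$ denotes the expected squared distance from its mean.

### C.1. The outer loop

An *$(\omega,n)$-oracle* takes a matrix and uses fresh samples to return a matrix $Z$ with the following property. Put $u=\omega p$ and $\beta=np$, and let $\Delta$ be the input row minus $q$. Then the corresponding row of $Z$ satisfies
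$$\mathbb EZ=a\Delta,\qquad\operatorname{Var}Z\le a^2\Big[\Big(\delta+\frac2\beta\Big)\|\Delta\|^2+\frac{16}\beta\Big],\tag{4}$$
where $a$ and $\delta$ do not depend on $\Delta$, and
$$\frac u{3+u}\le a\le\min\{1,u\},\qquad0\le\delta\le\tfrac15\min\{1,1/u\}.\tag{5}$$

We use unit momentum with averaging, as in [6]. Set $W_0=W_{-1}=-Z(0)$ and
$$Y_t=2W_t-W_{t-1},\qquad W_{t+1}=Y_t-\tfrac12Z(Y_t),\qquad\widehat W=\frac1K\sum_{t=0}^{K-1}Y_t.$$
Computing $\widehat W$ takes $K$ oracle calls. The analysis also uses $W_K$, which need not be computed.

**Lemma 11 (Outer loop)** *If $K\omega\le32\varrho n$, then $\widehat W$ satisfies (2) with $\tau=K^2\omega$.*

**Proof** The hypothesis says that
$$1/\beta\le32\varrho/(Ku).\tag{6}$$
Let $\theta_t$ and $\nu_t$ be the row errors of $W_t$ and $Y_t$. Put $d_t=\theta_t-\theta_{t-1}$ and $\mu=a/2$. Then $d_0=0$ and
$$\nu_t=\theta_t+d_t,\qquad\theta_{t+1}=(1-\mu)\nu_t-\zeta_t,\qquad d_{t+1}=d_t-\mu\nu_t-\zeta_t.$$
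Here the $\zeta_t$ are martingale differences with
$$\sigma_t^2:=\mathbb E\|\zeta_t\|^2\le\mu^2\big[(\delta+2/\beta)\,\mathbb E\|\nu_t\|^2+16/\beta\big].\tag{7}$$

**Step 1: Initialization.** We have $\mathbb E\theta_0=-(1-a)q$ and $\operatorname{Var}\theta_0\le a^2(\delta\varrho+18/\beta)$. By (5), $1-a\le3a/u$. Together with (6), this gives $\mathbb E\|\theta_0\|^2\le C\varrho a/u$.

**Step 2: Energy estimate.** Let $\mathcal V_t=\mathbb E[\|d_t\|^2+\mu\|\theta_t\|^2]$. Substituting $\theta_t=\nu_t-d_t$ and expanding gives
$$\mathcal V_{t+1}=\mathcal V_t-\mu^2(1-\mu)\mathbb E\|\nu_t\|^2-\mu\,\mathbb E\|d_t\|^2+(1+\mu)\sigma_t^2.\tag{8}$$
Put $\mathcal S_t=\mathcal V_t+\sum_{t'<t}\sigma_{t'}^2$. Since $\mu\le1/2$,
$$\mathcal S_{t+1}\le\mathcal S_t-\tfrac12\mu^2\mathbb E\|\nu_t\|^2+\tfrac52\sigma_t^2.$$
Insert (7). The negative term absorbs the term containing $\delta\le1/5$. Since $\mu\,\mathbb E\|\nu_t\|^2\le2\mathcal V_t$, we obtain
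$$\mathcal S_{t+1}\le(1+10\mu/\beta)\mathcal S_t+40\mu^2/\beta.$$
By (5) and (6), $K\mu/\beta\le16$. Hence, for $t\le K$,
$$\mathcal S_t\le C\big(\mu\,\mathbb E\|\theta_0\|^2+K\mu^2/\beta\big)\le C\varrho a^2/u.\tag{9}$$

**Step 3: Active rows.** Summing the recursion for $d_t$ gives $\mu\sum_{t<K}\nu_t=-d_K-\sum_{t<K}\zeta_t$. The mean squared row error of $\widehat W$ is therefore at most
$$\frac{2\mathcal S_K}{K^2\mu^2}\le\frac{C\varrho}{K^2u}.$$
This is the second bound in (2). It also implies the first when $K^2u\ge1$.

**Step 4: Inactive rows.** Suppose $K^2u\le1$. The means obey the noiseless recursion, so (8) gives $\|\mathbb E\theta_{t+1}\|\le\|\mathbb E\theta_0\|$. Thus
$$\|\mathbb E\nu_t\|\le\frac{1-a}{1-\mu}\|q\|\le\sqrt\varrho.$$
By (9), $\mathbb E\|\nu_t\|^2\le C\varrho$. By (6) and (7), both $\sigma_t^2$ and $\operatorname{Var}\theta_0$ are at most
$$C\varrho u^2\big(1+1/(Ku)\big)\le C\varrho u/K.$$
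Identity (8) also holds for the centered variables, and gives $\operatorname{Var}d_t\le C\varrho u$. Since $\nu_t=\theta_0+d_1+\dots+d_t+d_t$, we get $\operatorname{Var}\nu_t\le C\varrho K^2u$. Convexity of the squared norm now gives the first bound in (2). ■

### C.2. The extrapolated oracle

We use two classical facts about a real polynomial of degree at most $D$ that is bounded by one on $[0,1]$; see [3]. Its derivative is bounded by $2D^2$ on $[0,1]$, by Markov's inequality. Its coefficients are bounded by $6^D$, because the Bernstein–Walsh inequality bounds it by $(3+\sqrt8)^D$ on the unit circle.

Fix positive integers $D$ and $h$. A *chunk* is a set of $h$ fresh samples. Our token is absent from a chunk with probability $v=(1-p)^h$, and
$$1-v\le hp\le(1-v)/v.\tag{10}$$

**Step 1: The polynomial.** For $v=\cos^2\vartheta$ with $\vartheta\in[0,\pi/2]$, define
$$a(v)=1-v\Big(\frac{\sin D\vartheta}{D\sin\vartheta}\Big)^2.$$
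This is a polynomial of degree $D$ in $v$, with $a(1)=0$ and $1-v\le a\le1$. Markov's inequality applied to $2a-1$ gives $a\le D^2(1-v)$. Therefore
$$P(v):=\frac{a(v)}{1-v}=\sum_{j<D}c_jv^j\quad\text{satisfies}\quad1\le P\le D^2,\qquad\sum_j|c_j|\le D^36^D\le48^D.$$
Put $\omega=D^2h$ and $u=\omega p$. By (10), $a\le u$. We also have $\csc^2x\ge x^{-2}+1/3$, which follows from the Laurent series when $|x|<\pi$ and is immediate otherwise. Since $\tan^2\vartheta=(1-v)/v\ge hp$,
$$\frac1{1-a}=\frac{D^2\tan^2\vartheta}{\sin^2D\vartheta}\ge1+\frac{D^2\tan^2\vartheta}3\ge1+\frac u3.$$
This proves the bounds on $a$ in (5).

**Step 2: Local corrections.** Suppose the token occurs $k$ times in a chunk, with average label $\hat q$. Apply Lemma 9 to the chunk's summed gradient at $W$ to obtain the row $\mathbf 1\{k\ge1\}(W_i-\hat q)$. Its mean is $(1-v)\Delta$. Its variance is at most
$$v(1-v)\|\Delta\|^2+\mathbb E\frac{\mathbf 1\{k\ge1\}}k\le\frac{(1-v)^2}{hp}\big(\|\Delta\|^2+8\big).\tag{11}$$
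Here we used (10) and $\mathbb E[\mathbf 1\{k\ge1\}/k]\le\min\{hp,2/(hp)\}$.

The first stage of the oracle averages these corrections over $J$ disjoint chunks. Call the result $G$, and put $n=Jh$.

**Step 3: Preconditioning.** The second stage consists of $M'$ jobs, each with its own $D$ fresh chunks. A job multiplies our row of $G$ by
$$\sum_{j<D}c_j\,\mathbf 1\{\text{the token is absent from the job's first }j\text{ chunks}\},$$
which Lemma 9 allows. Averaging over the jobs gives $Z=XG$, where the scalar $X$ is independent of $G$ and
$$\mathbb EX=P(v),\qquad\delta:=\operatorname{Var}X\le48^{2D}v/M'.$$
If $D=1$, then $X=1$ and $\delta=0$. Since $v\le\min\{1,1/(hp)\}$, the bound on $\delta$ in (5) holds whenever
$$D=1\qquad\text{or}\qquad M'\ge5D^2\,48^{2D}.\tag{12}$$
Finally, $\operatorname{Var}Z=\delta\|\mathbb EG\|^2+\mathbb E[X^2]\operatorname{Var}G$. We have $1-v\le a$ and $\mathbb EX^2\le2P^2$, so (11) gives (4). Under (12), the two stages thus form a $(D^2h,Jh)$-oracle.

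### C.3. Choice of parameters

**Proof of (a)** If $\varrho N<2$, the output zero satisfies (2). Otherwise, write $[x]_1=\max\{1,\lfloor x\rfloor\}$ and choose
$$D=\Big[\min\Big\{\frac{\log M}{30},\frac{\varrho N}H\Big\}\Big]_1,\qquad h=\Big\lfloor\frac12\min\Big\{\frac HD,\varrho N\Big\}\Big\rfloor,$$
$$K=\Big[\min\Big\{\frac T2,\sqrt{\frac{\varrho N}{HD}}\Big\}\Big]_1,\qquad M'=\Big[\frac N{4KH}\Big]_1.$$
We have $h\ge1$ because $H\ge2\ell\ge2D$. Each of the $2K$ stages uses $M'$ jobs. Each job has $\lfloor H/(2h)\rfloor\ge D$ chunks, and so between $H/4$ and $H/2$ samples.

*Resources.* Since $K\le\sqrt{N/H}$, the number of samples used is at most $KM'H\le N$. Give each stage $\lfloor T/(2K)\rfloor$ rounds. The number of jobs these rounds can hold is a positive integer that is at least $MT/(4K)\ge N/(4KH)$, and hence at least $M'$.

*Oracle condition.* We have $M'\ge N/(8KH)\ge\sqrt M/8$. If $D\ge2$, then $\sqrt M\ge e^{15D}$, and (12) follows.

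*Clock.* If $\varrho N<H$, then $D=K=1$ and $h\asymp\varrho N$. Otherwise $h\asymp H/D$ and $HD\asymp\min\{H\ell,\varrho N\}$, with $HD\le\varrho N$. In both cases
$$K^2D^2h\asymp\min\{\varrho N,HT^2\ell\},\qquad K^2D^2h\le\varrho N.$$
Also $n\ge M'H/4\ge N/(32K)$. Lemma 11 therefore applies. ■

**Proof of (b)** Take $D=[(\log M)/30]_1$ and $h=\lfloor H/D\rfloor$. Write $a(v)=\sum_{j=1}^Db_j(1-v^j)$, where $|b_j|\le6^D$. Let $\hat q^{(j)}$ be the token's average label in a worker's first $j$ chunks, or zero if it is absent. Each worker sends $\sum_jb_j\hat q^{(j)}$, and the messages are averaged.

The average has mean $aq$. Applying (11) with chunk length $jh$ gives $\operatorname{Var}\hat q^{(j)}\le9D^2\min\{u,1/u\}$. The mean squared row error is therefore at most
$$\varrho(1+u/3)^{-2}+\frac{9D^436^D}M\min\{u,1/u\}.$$
The factor $D^436^D/M$ is bounded, and $u\asymp\tau p$ when $\varrho$ is bounded below. This gives (2). ■

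**Proof of (c)** The average gradient over $n$ fresh samples, multiplied by $z$, is a $(z,n)$-oracle with $a=zp$ and $\delta=0$. Take $K=\min\{T,\lfloor\sqrt{\varrho N/z}\rfloor\}$ and $n=\lceil N/(2K)\rceil$. Then $Kn\le N$, each call fits in $\lfloor T/K\rfloor$ rounds, and $Kz\le2\varrho n$. Apply Lemma 11. ■

## Appendix D. Proofs of the Lower Bounds

Fix a linear protocol. Let $\mathbb E_p$ denote expectation over independent Bernoulli$(p)$ variables $\xi_s$, and set
$$F(p)=\mathbb E_p\Phi,\qquad\varepsilon_i=\mathbb E_{\pi_i}\Phi^2.$$
Then $F$ is a polynomial, and Lemma 3 gives
$$F(0)=1,\qquad\varepsilon_i\ge F(\pi_i)^2,\qquad r\ge\sum_i\pi_i\varepsilon_i.\tag{13}$$
The function $\phi=\log^+|F|$ is continuous and subharmonic on $\mathbb C$. Put $U(\lambda)=\max_{|p|\le\lambda}\phi(p)$.

### D.1. Three analytic estimates

**Lemma 12 (Growth at complex frequencies)** *If $\pi_i\le1/2$, $p\in\mathbb C$ and $\chi=2|p-\pi_i|^2/\pi_i$, then*
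$$|F(p)|^2\le\varepsilon_i\min\{e^{N\chi},\ M^Te^{HT\chi}\}.$$

**Proof** Expand $\Phi=\sum_S\widehat\Phi_S\psi_S$ in the orthonormal basis $\psi_S=\prod_{s\in S}(\xi_s-\pi_i)/\sqrt{\pi_i(1-\pi_i)}$. Then $\sum_S\widehat\Phi_S^2=\varepsilon_i$ and
$$F(p)=\sum_S\widehat\Phi_S\Big(\frac{p-\pi_i}{\sqrt{\pi_i(1-\pi_i)}}\Big)^{|S|}.$$
By Lemma 3, $\widehat\Phi_S=0$ unless $S$ lies in a path. The sum of $\chi^{|S|}$ over such sets is at most $(1+\chi)^N$, and also at most $M^T(1+\chi)^{HT}$. Apply Cauchy–Schwarz. ■

A protocol may place zeros of $F$ at the exact token frequencies. The next lemma lets us control $F$ in the gaps between them.

**Lemma 13 (Many small discs)** *Let $k\ge\ell$ and $c_1>0$. Take between $k/2$ and $k$ points of $[-1,1]$, at mutual distances at least $c_1/k$. Let $f\ge0$ be continuous and subharmonic on $\mathbb C$. Suppose $f\le L$ on $|\zeta|\le4$, and $f\le B$ within distance $c_1e^{-2\ell}$ of each point. Then $f\le(1-c)L+B$ on $|\zeta|\le1$, where $c>0$ depends only on $c_1$.*

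**Proof** Let $G$ be the average, over the chosen points $a$, of the Green functions
$$\log\Big|\frac{16-a\zeta}{4(\zeta-a)}\Big|.$$
It vanishes on $|\zeta|=4$ and is at least $\log(15/8)$ on $|\zeta|\le1$.

For any $\zeta$, the $m$-th nearest point is at distance at least $c_1(m-1)/(2k)$. So on the part of $|\zeta|\le4$ outside the small discs,
$$G\le C+\frac Ck\Big(\ell+\sum_{m=1}^{k}\log\frac km\Big)\le C'.$$
On the boundary of this region, $f\le B+L(1-G/C')$. The maximum principle extends the inequality to the interior. Inside the small discs, the claim holds by assumption. ■

**Lemma 14 (Slit disc)** *For $0<\lambda\le R/64$,*
$$\frac{U(\lambda)}{\sqrt\lambda}\le C\,\frac{U(R)}{\sqrt R}+C\int_{2\lambda}^R\frac{\phi(t)}{t^{3/2}}\,dt.$$

**Proof** For $\sigma\in[2\lambda,3\lambda]$, consider $\phi(\sigma-\zeta^2)$ on the half-disc $\operatorname{Re}\zeta>0$, $|\zeta|<\sqrt R/2$. It is bounded there by $U(R)$. A point with $|p|\le\lambda$ corresponds to $\zeta=\sqrt{\sigma-p}$, which satisfies $\sqrt\lambda\le\operatorname{Re}\zeta\le|\zeta|\le2\sqrt\lambda$.

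Seen from this point, the semicircle has harmonic measure at most $C\sqrt{\lambda/R}$. On the diameter, harmonic measure is bounded by the half-plane Poisson kernel, which is at most $C\sqrt\lambda/(\lambda+y^2)$ at height $y$. Substituting $t=\sigma+y^2$ gives
$$\phi(p)\le C\sqrt{\lambda/R}\;U(R)+C\sqrt\lambda\int_\sigma^R\frac{\phi(t)}{t\sqrt{t-\sigma}}\,dt.$$
Now average over $\sigma$. The average of $\mathbf 1\{t>\sigma\}(t-\sigma)^{-1/2}$ is at most $C/\sqrt t$. ■

### D.2. Proof of Theorem 6

**Proof** Let $\bar H=\lceil C_0(H+z\ell^{1+\alpha})\rceil$, where $C_0$ is a large constant fixed in Step 4. The protocol is also valid with local budget $\bar H$. Put $\bar\tau=\min\{\varrho N,\bar HT^2\ell\}\asymp\tau_+$.

Let $i_1=2^{j_1}\le V/4$ be any power of two with $\pi_{i_1}\le1/\bar\tau$. We will show that, for some $A\ge0$,
$$r\ge A\,i_1\pi_{i_1}+\sum_{i>4i_1}\pi_i\Big(1-(e+A)^C(i_1/i)^\alpha\Big)_+.\tag{14}$$
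If $\bar\tau=\varrho N$, Lemma 10 gives this with $A=0$. So assume $\bar HT^2\ell<\varrho N$. Since $N\le M\bar HT$, this implies $T\le M$.

**Step 1: Dyadic blocks.** Define
$$A=\frac1{i_1\pi_{i_1}}\sum_{i\le4i_1}\pi_i\varepsilon_i,\qquad B=\log(e+A),\qquad\lambda_j=\pi_{2^j}.$$
Let $j_0$ be the smallest index with $\lambda_{j_0}\le\ell/\bar H$, and put $R=\lambda_{j_0}$. Then $j_0\le j_1$, $R\asymp\ell/\bar H$, and
$$R\le\tfrac12,\qquad2^{j_0}\ge C_0^{1/\alpha}\ell,\qquad NR\le MT\ell\le e^{4\ell}.\tag{15}$$
For $j_0\le j\le j_1$, the definition of $A$ gives
$$2^{-j}\sum_{2^j\le i<2^{j+2}}\varepsilon_i\le CA\,2^{j_1-j}.\tag{16}$$
The constants in Steps 1–4 do not depend on $C_0$.

**Step 2: The outer circle.** Put $C_1=1+4\alpha$. Apply the second bound of Lemma 12 at the token $i\in[2^{j_0},2^{j_0+1})$ with the smallest $\varepsilon_i$. For $|p|\le C_1R$, we have $\bar HT\chi\le CT\ell$. With (16), this gives
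$$U(C_1R)\le C(T\ell+B+j_1-j_0).\tag{17}$$

**Step 3: The real axis.** Let $\bar\phi_j$ be the average of $\phi$ over $[\lambda_{j+1},\lambda_j]$. We claim that, for some $c_2>0$ and all $j_0\le j\le j_1$,
$$\bar\phi_j\le C(\ell/2^j)^{c_2}\,U(C_1\lambda_j)+C(B+j_1-j).\tag{18}$$

For ranks in $[2^j,2^{j+2}]$, consecutive frequencies differ by between $cg$ and $g$, where $g=\alpha\lambda_j2^{-j}$. Fix $p\in[\pi_{i+1},\pi_i]$ with $2^j\le i<2^{j+1}$. Let $k$ run through $2^j,2^j/4,\dots$ for as long as $k\ge\ell$. Define
$$\bar\varepsilon_{i,k}=\frac1k\sum_{i'=i}^{i+k-1}\varepsilon_{i'},\qquad B_{i,k}=2+\tfrac12\log(1+\bar\varepsilon_{i,k}).$$
The $k$ frequencies in this window lie within distance $kg$ of $p$. At least half of them have $\varepsilon_{i'}\le2\bar\varepsilon_{i,k}$. By the first bound of Lemma 12, $\phi\le B_{i,k}$ on a disc around each of these. By (15), its radius can be taken to be
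$$\sqrt{\pi_{i'}/N}\ge\pi_{i'}e^{-2\ell}\ge c\,kg\,e^{-2\ell}.$$

Let $L_k$ be the maximum of $\phi$ on the disc of radius $4kg$ around $p$. After rescaling by $kg$, Lemma 13 gives
$$L_{k/4}\le(1-c)L_k+B_{i,k}.$$
There are at least $\log_4(2^j/\ell)$ values of $k$, and $L_{2^j}\le U(C_1\lambda_j)$. Iterating yields
$$\phi(p)\le(\ell/2^j)^{c_2}U(C_1\lambda_j)+\sum_k\eta_kB_{i,k},$$
where the weights $\eta_k\ge0$ do not depend on $i$ and sum to at most $1/c$.

The intervals $[\pi_{i+1},\pi_i]$ have comparable lengths. By (16) and Jensen's inequality, the average of $B_{i,k}$ over $i$ is at most $C(B+j_1-j)$. This proves (18).

**Step 4: The inner disc.** Define the finite quantity
$$Q=\max_{\lambda_{j_1}\le\lambda\le C_1R}\sqrt{\lambda_{j_1}/\lambda}\;U(\lambda).$$
We have $\sqrt{\lambda_{j_1}/R}=2^{-\alpha(j_1-j_0)/2}\le C/(T\ell)$. Hence (17) gives
$$\sqrt{\lambda_{j_1}/R}\;U(C_1R)\le CB.\tag{19}$$
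This controls the range $\lambda\ge R/64$ in the definition of $Q$. For smaller $\lambda$, apply Lemma 14 and then (18). Together these give
$$Q\le CB+C\sum_{j=j_0}^{j_1}2^{-\alpha(j_1-j)/2}\,\bar\phi_j\le CB+C(\ell/2^{j_0})^{c_2}Q.$$
By (15), we can fix $C_0$ so that the coefficient of $Q$ on the right is at most $1/2$. Then $Q\le CB$, so $|F|\le(e+A)^C$ on $|p|\le\pi_{i_1}$.

Since $F(0)=1$, the Schwarz lemma gives $|F(p)-1|\le2(e+A)^C|p|/\pi_{i_1}$ on this disc. Combining this with (13) and enlarging $C$ proves (14).

**Step 5: The three regimes.** There is a constant $C_2\ge4$ such that (14) implies
$$r\ge c\,i_1\pi_{i_1}\qquad\text{whenever }2C_2i_1\le V.$$
Indeed, if $A\ge1$, use the first term. If $A<1$, use the ranks in $(C_2i_1,2C_2i_1]$, where the bracket is at least $1/2$. The choices of $i_1$ below are admissible when $c_0$ is small enough.

*Case $\alpha>1$.* Take the smallest admissible $i_1$. Then $i_1\asymp i_*$ and $i_1\pi_{i_1}\asymp i_*^{1-\alpha}$.

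*Case $\alpha<1$.* Take the largest power of two $i_1\le V/(2C_2)$. Since $z\asymp V^{1-\alpha}$, we have $i_1\pi_{i_1}\asymp1$.

*Case $\alpha=1$.* Take $i_1\asymp i_*$ and put $i_2=4(e+A)^Ci_1$. Then
$$zr\ge A+\sum_{i_2<i\le V}\Big(\frac1i-\frac{i_2}{i^2}\Big)\ge A+\log\frac V{i_2}-3\ge\log\frac V{i_*}-C.$$
The last step uses that $A-C\log(e+A)$ is bounded below. Since $z=\log V+O(1)$, this proves (3). ■

### D.3. Proof of Proposition 7

**Proof** We repeat the preceding proof with $\bar\tau=\min\{\varrho N,C_0HT^2\}$. As before, we may assume that the second term is smaller, and hence that $T\le M$. Let $j_0$ be the smallest index with $R:=\lambda_{j_0}\le1/(C_0H)$. The bounds (15), (16) and (18) still hold. Only Step 2 needs a replacement.

Each round multiplies the mean error of its starting row by $(1-\gamma p)^H$. Therefore $F(p)=\Pi(a(p))$, where $a(p)=1-(1-\gamma p)^H$ and $\Pi$ has degree at most $T$. For $C_0\ge4$,
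$$|a(p)|\le C\gamma HR\quad(|p|\le C_1R),\qquad a'(p)\ge\gamma H/2\quad(0\le p\le R).$$

On at least half of $[\lambda_{j_0+1},R]$, we have $\phi\le2\bar\phi_{j_0}$. The image of this set under $a$ has measure at least $c\gamma HR$. It therefore contains $T+1$ points at mutual distances at least $c\gamma HR/T$. Lagrange interpolation at these points gives
$$\max_{|p|\le C_1R}|F(p)|\le e^{2\bar\phi_{j_0}}\sum_{m=0}^T\frac{(CT)^T}{m!\,(T-m)!}\le e^{2\bar\phi_{j_0}+C'T}.$$
Insert (18) with $j=j_0$. For large $C_0$, the term containing $U(C_1R)$ can be absorbed, leaving
$$U(C_1R)\le C(T+B+j_1-j_0).$$
Since now $\sqrt{\lambda_{j_1}/R}\le C/T$, inequality (19) holds. Steps 4 and 5 then apply unchanged. ■

## Appendix E. Proofs for the Scaling Law and Critical Batch Size

### E.1. Proof of Theorem 4

**Proof** The condition on $H$ gives $\tau_+\asymp\tau$. The lower bounds therefore follow from Theorem 6, after decreasing $c_0$ if necessary.

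For the upper bounds, apply Theorem 5(a). When $T=1$ and $\alpha>1$, apply part (b), since $\varrho$ is bounded below. Splitting (2) at $i_*$ gives
$$r\le\frac{Ci_*}\tau+\sum_{i>i_*}\pi_i(1+C\tau\pi_i).$$
This is at most $Ci_*^{1-\alpha}$ for $\alpha>1$, and at most $(\log(V/i_*)+C)/z$ for $\alpha=1$. For $\alpha<1$, the second bound in (2) applied to every row gives $r\le CV/\tau\asymp(V/i_*)^\alpha$. ■

### E.2. Proof of Proposition 8

**Proof** Lemma 10 and the summations in Appendices D.2 and E.1 show that $r_{\rm seq}(\lceil N/\kappa\rceil)$ obeys the law of Theorem 4 with a clock of order $\varrho N/\kappa$. For $\alpha\ge1$, this law determines the clock up to a constant factor. Hence there are constants $c,C$, independent of $\kappa$, with two properties:

- A batch size is feasible if Theorem 5 provides a clock of at least $C\varrho N/\kappa$.
- It is infeasible if $\tau_+<c\varrho N/\kappa$.

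Throughout, $T=\lfloor N/b\rfloor$, so the number of available samples is $bT\in[N/2,N]$. The protocols of Theorem 5 use only fresh data.

*With local steps.* Put $\ell_N=\log(eN/H)$ and $b_0=\sqrt{NH\ell_N/\varrho}$. The hypotheses give $H\le b_0\le N$ and $H\le N/2$. Since $\ell\le\ell_N$ and $z\ell^{1+\alpha}\le H$, feasibility requires
$$H(N/b)^2\ell_N\ge c\varrho N/\kappa,$$
that is, $b\le C\sqrt\kappa\,b_0$.

Conversely, take $M=[b_0/(2H)]_1$. Then $b\asymp b_0$ and $T\ge2$. Also $M\ge\frac14\sqrt{N/H}$, so $\ell\asymp\ell_N$. Theorem 5(a) provides a clock of at least $c\varrho N$, which suffices for large $\kappa$.

*Without local steps.* Here $\tau_+\le2z(N/b)^2\log^{2+\alpha}(eN)$, which gives the upper bound on $b_{\rm crit}$. For $b=\lfloor\sqrt{Nz/\varrho}\rfloor$, Theorem 5(c) provides a clock of at least $c\varrho N$, which gives the lower bound. ■
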